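# Robust Assortment Optimization with Product Unavailability for Preference Lists of Arbitrary Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer who drops a product steers demand toward more profitable ones, but may lose the customers who came looking for it. We study the robust model of this trade-off due to Mehrani and Sefair. A customer first tries a worst-case list of $\bar u$ unavailable products, may leave after each attempt, and then chooses according to a multinomial logit (MNL) model. A polynomial-time algorithm was known only for the unconstrained problem with $\bar u=1$. We solve the unconstrained problem exactly, in strongly polynomial time, with $\bar u$ part of the input. The algorithm also handles precedence constraints and any number of customer categories that share MNL weights. It rests on the fact that the reciprocal of the best MNL revenue attainable with a prescribed set of products is submodular in that set. Under a cardinality limit $\bar c$, we reduce the problem to $\binom{\bar c+\bar u}{\bar u}$ MNL problems and give an additive approximation scheme for arbitrary $\bar u$. We also show that this constrained problem has no polynomial-time multiplicative approximation, even with an exponentially small factor, unless P = NP.

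**Key words:** assortment planning; product unavailability; multinomial logit; robust optimization; submodular minimization

## 1. Introduction

Choosing which products to carry is among the most consequential decisions of a retailer. In the MNL model, removing a low-revenue product can only increase the sales of the remaining ones, and the best assortment consists of the products with the highest revenues. Real customers are less accommodating. Those who fail to find what they want may abandon the store before they look at the alternatives (Fitzsimons 2000, Anderson et al. 2006).

Mehrani and Sefair (2020, 2022) capture this behavior with a two-stage choice model. A customer works through $\bar u$ top-priority products, and each failed attempt carries a risk of departure that depends on the product and on its position in the list. A customer who stays through all the attempts makes an MNL choice. Because the list is hard to observe, the retailer plans against the worst one. We keep their name, AP-SRMU, for the resulting bi-level problem. They give a polynomial-time method for the unconstrained problem with $\bar u=1$. The effect that motivates the model, frustration that accumulates over several attempts, appears only when $\bar u\ge2$. For that case they offer a cutting-plane method without a polynomial bound and a greedy heuristic without a guarantee.

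We show that the restriction to $\bar u=1$ is unnecessary. The worst-case probability of staying is a supermodular function of the assortment. The MNL revenue has no such structure, but it acquires one when each set of products is completed in the best possible way: the reciprocal of the completed revenue is submodular. The AP-SRMU thus becomes the maximization of a supermodular function divided by a submodular one, which takes at most $n+1$ submodular minimizations for $n$ products, whatever the value of $\bar u$.

A limit on the size of the assortment changes the picture. We give an exact algorithm that is polynomial for each fixed $\bar u$, and an approximation scheme with additive error that is polynomial for arbitrary $\bar u$. A hardness result explains why the first needs an exponent that grows with $\bar u$ and why the second needs an additive error.

Section 2 discusses related work. Section 3 recalls the choice model, and Section 4 states the optimization problem and analyzes its inner level. Section 5 contains the algorithms and the hardness result. Section 6 shows that optimal assortments are nested in the list length, and Section 7 concludes.

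## 2. Literature review

We first place the model among related choice models, and then review the algorithmic results on which we build.

### 2.1. Choice models

Ranking-based models describe a customer by an ordered list of products (Mahajan and van Ryzin 2001). Their generality makes assortment optimization hard to approximate (Aouad et al. 2018). Sturt (2021) studies a robust version in which the adversary selects a distribution over rankings that is consistent with past sales. In the model of Mehrani and Sefair (2020), the adversary instead selects a sequence of missing products, and revenue equals a staying probability times an MNL revenue.

Objectives with this product form also arise when the assortment affects the size of the market. Wang (2021) adds market expansion to the MNL model, and Cai et al. (2026) study learning when the arrival rate depends on the assortment. Our main algorithm applies to any such multiplier that is nonnegative, nondecreasing, and supermodular.

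### 2.2. Solution methods

MNL assortment optimization is polynomial without constraints (Talluri and van Ryzin 2004), under a cardinality constraint (Rusmevichientong et al. 2010), and under totally unimodular constraints (Sumida et al. 2021). It is NP-hard for a mixture of two MNL models (Rusmevichientong et al. 2014). For a fixed number of mixture components and a space constraint, Désir et al. (2022) give a fully polynomial-time approximation scheme (FPTAS).

The closest work is that of Mehrani and Sefair (2020), described above. Its journal version (Mehrani and Sefair 2022) also proves that the cardinality-constrained problem is NP-hard. Statement and algorithm numbers cited below refer to the 2020 preprint.

Our main tool builds on Barré et al. (2023). In a study of visibility constraints, they introduce the *expanded revenue* of a set, the best MNL revenue among its supersets, and prove that it is supermodular. We need the stronger property that its reciprocal is submodular. We combine this property with the exchange argument for assignment problems of Shapley (1962) and Gale and Politof (1981), and with the ratio method of Dinkelbach (1967). The linear bound on the number of Dinkelbach steps follows the nesting argument of Topkis (1978); see also Frank and Murota (2020). The cardinality-constrained problem is related to matching interdiction (Zenklusen 2010) and to rank reduction in transversal matroids (Joret and Vetta 2012).

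We add four results to this literature. First, we extend polynomial solvability of the unconstrained AP-SRMU from $\bar u=1$ to arbitrary $\bar u$, with precedence constraints and with any number of customer categories that share MNL weights (Theorem 1). Second, we give a polynomial algorithm under a cardinality constraint for each fixed $\bar u$ (Theorem 2). Third, we give an approximation scheme for arbitrary $\bar u$ under a cardinality or space constraint (Theorem 3). To our knowledge, no polynomial algorithm with a performance guarantee was available for the constrained problem. Fourth, we strengthen NP-hardness to inapproximability within exponentially small factors, and show that an exponent linear in $\bar u$ is necessary under the Exponential Time Hypothesis (Theorem 4).

## 3. Choice model with product unavailability

Let $N=\{1,\dots,n\}$ be the set of products, and write $[u]=\{1,\dots,u\}$. Product $i$ has revenue $r_i\ge0$ and MNL weight $\nu_i>0$, and the no-purchase option has weight one. For an assortment $S\subseteq N$, let $\bar S=N\setminus S$ and

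$$
a(S)=\sum_{i\in S}\nu_ir_i,\qquad v(S)=1+\sum_{i\in S}\nu_i,\qquad R(S)=\frac{a(S)}{v(S)}. \tag{1}
$$

Thus $R(S)$ is the expected revenue from a customer who reaches the MNL stage.

Before that stage, the customer tries $\bar u$ top-priority products. If product $i$ is tried in position $k$ and is unavailable, the customer stays with probability

$$
q_{ik}=1-\eta_{ik}p_i^0\in(0,1].
$$

Here $p_i^0$ is the base leaving probability, $\eta_{i1}=1$, and $\eta_{ik}$ is nondecreasing in $k$. We use this monotonicity only in Section 5.2.2. A customer whose list $(\tau_1,\dots,\tau_{\bar u})$ consists of distinct unavailable products generates expected revenue $R(S)\prod_k q_{\tau_kk}$. All input data are rational, and $L$ denotes their encoding length.

## 4. Bi-level assortment optimization

A list assigns distinct products to distinct positions, so it is a matching. The worst-case staying probability is

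$$
\pi(S)=\min\Big\{\prod_{(i,k)\in M}q_{ik}:\ M\text{ is a matching between }\bar S\text{ and }[\bar u]\Big\}. \tag{2}
$$

This is the value that the linear program in Proposition 2 of Mehrani and Sefair (2020) assigns to every assortment. If $|\bar S|\ge\bar u$, the minimum is attained by a matching that fills every position, because $q_{ik}\le1$. Also, $\pi(N)=1$. Given a family $\Omega$ of feasible assortments, the AP-SRMU is

$$
z^*=\max_{S\in\Omega}\ \pi(S)R(S). \tag{3}
$$

In the multi-category version, each category $c\in C$ has a share $\omega_c\ge0$, with $\sum_c\omega_c=1$, and its own list length $\bar u_c$, leaving probabilities, and MNL weights. Marking the corresponding functions with the subscript $c$, the problem is

$$
z^*=\max_{S\in\Omega}\ \sum_{c\in C}\omega_c\,\pi_c(S)R_c(S). \tag{4}
$$

**Remark 1.** Mehrani and Sefair assume that enough products are left out to form a full list. Under that assumption, the way (2) values shorter lists is immaterial. Any other rule for placing a short list, such as using the first positions, gives a function $\pi'\ge\pi$ that agrees with $\pi$ when $|\bar S|\ge\bar u$. Suppose that some optimal assortment $S'$ for $\pi'$ leaves out at least $\bar u$ products. Then every optimal solution $S$ of (3) is optimal for $\pi'$, since

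$$
\pi'(S)R(S)\ge\pi(S)R(S)\ge\pi(S')R(S')=\pi'(S')R(S').
$$

Imposing $|\bar S|\ge\bar u$ as a constraint is a different matter. It is a cardinality constraint and belongs to Section 5.2.

A set function $f$ is *supermodular* if $f(S\cup T)+f(S\cap T)\ge f(S)+f(T)$ for all $S$ and $T$. It is *submodular* if $-f$ is supermodular, and *modular* if it is both.

To analyze $\pi$, give the pair $(i,k)$ the weight $\ell_{ik}=-\ln q_{ik}\ge0$. Let $W(A,K)$ be the maximum weight of a matching between a set $A$ of products and a set $K$ of positions, and let $W(A)=W(A,[\bar u])$. Then $\pi(S)=e^{-W(\bar S)}$. The next lemma is a form of the classical result of Shapley (1962); we include a proof for completeness.

**Lemma 1.** *For all product sets $A,B$ and position sets $K,K'$,*

$$
W(A,K)+W(B,K')\ \ge\ W(A\cup B,K\cap K')+W(A\cap B,K\cup K').
$$

*Proof.* Let $M$ and $M'$ attain the first and second terms on the right. Direct the edges of $M$ from products to positions and those of $M'$ from positions to products. A common edge gives two arcs. Every vertex has in-degree and out-degree at most one, so the components are directed paths and cycles.

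Call a vertex *special* if it lies in $A\triangle B$ or $K\triangle K'$. A special product is not covered by $M'$, and a special position is not covered by $M$. Hence a special vertex has no incoming arc, and each component contains at most one such vertex.

We distribute the edges between two matchings $M_1$ and $M_2$. In a component with a special vertex in $B\setminus A$ or $K\setminus K'$, put the $M$-edges in $M_2$ and the $M'$-edges in $M_1$. In every other component, do the opposite. Then $M_1$ uses only $A$ and $K$, and $M_2$ uses only $B$ and $K'$. Their total weight equals that of $M$ and $M'$. $\square$

**Lemma 2.** *The function $\pi$ is positive, nondecreasing, and supermodular. It can be evaluated exactly in strongly polynomial time.*

*Proof.* Positivity and monotonicity follow from (2). Lemma 1 with $A=\bar S$, $B=\bar T$, and $K=K'=[\bar u]$ gives $\pi(S\cup T)\pi(S\cap T)\ge\pi(S)\pi(T)$. Put $x=\pi(S\cap T)$. Since $(\pi(S)-x)(\pi(T)-x)\ge0$,

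$$
\pi(S\cup T)\ge\frac{\pi(S)\pi(T)}{x}\ge\pi(S)+\pi(T)-x.
$$

The augmenting-path algorithm for maximum-weight matching only compares signed sums of polynomially many edge weights. Each such comparison can be made on the corresponding products of the numbers $q_{ik}^{\pm1}$, so no logarithm has to be computed. $\square$

## 5. Solution approach

Section 5.1 solves the unconstrained problem for every list length. Section 5.2 treats limits on the size of the assortment.

### 5.1. Polynomial algorithm for the unconstrained AP-SRMU and arbitrary $\bar u$

We allow a set $F_0$ of mandatory products, a set $Z_0$ of products that cannot be carried, and a set $P$ of precedence pairs:

$$
\Omega=\{S:\ F_0\subseteq S\subseteq N\setminus Z_0,\ \text{ and } i\in S\Rightarrow j\in S\text{ for all }(i,j)\in P\}. \tag{5}
$$

The unconstrained problem has $F_0=Z_0=P=\emptyset$. We assume that $\Omega$ is nonempty. It is closed under union and intersection. Its largest member $U$ consists of the products from which no element of $Z_0$ can be reached along $P$. If $a(U)=0$, every feasible assortment has value zero, so we assume $a(U)>0$.

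For $A\subseteq U$, define

$$
\hat R(A)=\max\{R(S):\ S\in\Omega,\ S\supseteq A\},\qquad g(A)=\frac1{\hat R(A)}. \tag{6}
$$

The function $g$ is well defined because $\hat R(A)\ge R(U)>0$. We call any maximizer in (6) an *expansion* of $A$. Without constraints, $\hat R$ is the expanded revenue of Barré et al. (2023).

Supermodularity of $\hat R$ and $\pi$ would not by itself make their product easy to maximize. Even for a modular function $x$ with positive weights, maximizing $x(S)(x(N)-x(S))$ is the partition problem. The following lemma supplies the additional structure.

**Lemma 3.** *The function $g$ is nondecreasing and submodular on the subsets of $U$. More precisely, if $S$ and $T$ are expansions of $A$ and $B$, then*

$$
g(A\cup B)\ \le\ \frac1{R(S\cup T)}\ \le\ g(A)+g(B)-g(A\cap B). \tag{7}
$$

*Proof.* Enlarging $A$ shrinks the feasible set in (6), so $g$ is nondecreasing. The first inequality in (7) holds because $S\cup T$ is feasible and contains $A\cup B$.

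For the second, put $g_0=g(A\cap B)$ and consider the modular function $h(X)=v(X)-g_0\,a(X)$. The set $S\cap T$ is feasible and contains $A\cap B$. Hence $R(S\cap T)\le1/g_0$, which means that $h(S\cap T)\ge0$. Using $v(S)=g(A)a(S)$ and $v(T)=g(B)a(T)$, we obtain

$$
\begin{aligned}
h(S\cup T)&\le h(S)+h(T)\\
&=(g(A)-g_0)\,a(S)+(g(B)-g_0)\,a(T)\\
&\le(g(A)+g(B)-2g_0)\,a(S\cup T).
\end{aligned}
$$

The last step uses $g(A),g(B)\ge g_0$ and the monotonicity of $a$. Dividing by $a(S\cup T)>0$ and adding $g_0$ to both sides proves (7). $\square$

Passing to expansions loses nothing, because additional products never drive a customer away.

**Proposition 1.** *Let $f:2^N\to\mathbb R_+$ be nondecreasing. Then*

$$
\max_{S\in\Omega}f(S)R(S)=\max_{A\subseteq U}\frac{f(A)}{g(A)}, \tag{8}
$$

*and any expansion of a maximizer on the right is a maximizer on the left.*

*Proof.* For $S\in\Omega$ we have $R(S)\le\hat R(S)$, so the left side is at most the right side. Conversely, if $S$ is an expansion of $A$, then $S\in\Omega$ and $f(S)R(S)\ge f(A)\hat R(A)$. $\square$

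We maximize the ratio with a nested form of Dinkelbach's method. We state it for a general family of sets because we also use it to evaluate $g$.

**Lemma 4.** *Let $\mathcal L$ be a nonempty family of subsets of $N$ that is closed under union and intersection. On $\mathcal L$, let $f$ be nonnegative and supermodular, and let $g$ be positive, nondecreasing, and submodular. Start with the largest member $A$ of $\mathcal L$ and repeat the following step. Set $\lambda=f(A)/g(A)$ and find*

$$
B\in\arg\max\{f(X)-\lambda g(X):\ X\in\mathcal L,\ X\subseteq A\}.
$$

*Stop if the maximum is zero, and otherwise replace $A$ by $B$. The procedure stops after at most $n+1$ steps, and the final set $A$ maximizes $f/g$ over $\mathcal L$.*

*Proof.* Write $\Phi_\lambda=f-\lambda g$, which is supermodular for $\lambda\ge0$. At each step $\Phi_\lambda(A)=0$, so the maximum is nonnegative. If it is positive, then $B$ is a proper subset of $A$. This bounds the number of steps.

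Let $\lambda^*$ be the optimal ratio. Then $\Phi_{\lambda^*}\le0$ on $\mathcal L$, with equality exactly at the optimal sets. We show that the current set always contains an optimal set. This is true at the start. Suppose that $A^*\subseteq A$ is optimal. By supermodularity and $\Phi_{\lambda^*}(A^*)=0$,

$$
\begin{aligned}
\Phi_{\lambda^*}(A^*\cap B)&\ge\Phi_{\lambda^*}(B)-\Phi_{\lambda^*}(A^*\cup B)\\
&=\big[\Phi_\lambda(B)-\Phi_\lambda(A^*\cup B)\big]+(\lambda^*-\lambda)\big[g(A^*\cup B)-g(B)\big].
\end{aligned}
$$

The first bracket is nonnegative by the choice of $B$, since $A^*\cup B\subseteq A$. The second term is nonnegative because $\lambda\le\lambda^*$ and $g$ is nondecreasing. Thus $A^*\cap B$ is an optimal set contained in $B$.

At termination, an optimal set $A^*\subseteq A$ satisfies $\Phi_\lambda(A^*)\le0$. Hence $\lambda^*\le\lambda=f(A)/g(A)$. $\square$

Algorithm 1 assembles these results. Lines 1–4 apply Lemma 4 to the right side of (8), and Line 5 converts the result into an assortment.

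**Algorithm 1: Maximizing $f(S)R(S)$ over the family (5)**

1. Set $A=U$.
2. Set $\lambda=f(A)/g(A)$.
3. Find a set $B\subseteq A$ that minimizes $\lambda g(B)-f(B)$.
4. If the minimum is negative, set $A=B$ and go to Line 2.
5. Return an expansion of $A$.

For Line 3 we use the fact that a submodular function on the subsets of an $n$-element set can be minimized in strongly polynomial time, given an evaluation oracle (Schrijver 2000, Iwata et al. 2001).

**Theorem 1.** *Let $\Omega$ have the form (5), and let $f$ be nonnegative, nondecreasing, and supermodular. Algorithm 1 maximizes $f(S)R(S)$ over $\Omega$ with at most $n+1$ submodular minimizations.*

*In particular, the AP-SRMU (3) over $\Omega$ is solvable exactly in strongly polynomial time, with $\bar u$ part of the input. The same holds for problem (4) with any number of categories, arbitrary list lengths, and arbitrary leaving probabilities, provided that the categories share their MNL weights.*

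*Proof.* By Lemma 3 and $\lambda\ge0$, the function in Line 3 is submodular. Lemma 4, with $\mathcal L$ the family of all subsets of $U$, bounds the number of minimizations and shows that the final set $A$ maximizes $f/g$. By Proposition 1, the output is optimal.

To evaluate $g(A)$ and find an expansion, apply Lemma 4 to the ratio $a/v$ on $\mathcal L=\{S\in\Omega:S\supseteq A\}$. Each step maximizes a modular function subject to precedence constraints, with some products forced in or out. This is a maximum-weight closure problem, which reduces to one minimum cut (Picard 1976). Hence $g$ can be evaluated in strongly polynomial time.

For (3), take $f=\pi$. For (4) with common MNL weights, take $f=\sum_c\omega_c\pi_c$. In both cases, Lemma 2 shows that $f$ has the required properties and can be evaluated in strongly polynomial time. Each $\lambda$ is computed directly from the current set, so its encoding length is polynomial in $L$. $\square$

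Without constraints, minimum cuts are not needed. After the products are sorted by revenue, an expansion can be found in $O(n)$ operations (Barré et al. 2023, Lemma 3.3). The condition on MNL weights cannot simply be dropped, because problem (4) with two categories and $\bar u_1=\bar u_2=0$ is already NP-hard (Rusmevichientong et al. 2014).

The next example shows why Line 3 may remove several products at once.

**Example 1.** Consider the unconstrained instance with $\bar u=1$ and

$$
\nu=(1,4,1,1),\qquad r=(120,0,0,0),\qquad p^0=\big(\tfrac12,\tfrac34,\tfrac15,\tfrac15\big).
$$

The full assortment has value $15$. With $\lambda=15$, Line 3 returns $\{1,2\}$, which has value $\frac45\cdot20=16$. The next iteration certifies its optimality.

Algorithm 1 of Mehrani and Sefair (2020) removes one product at a time. On this instance its initial removal thresholds are $120$, $22.5$, $24$, and $24$, so it removes product 2 first. Every assortment without product 2 has value at most $\frac14\cdot60=15$. As stated in the preprint, that rule can therefore miss the optimum. Theorem 1 does not rely on it.

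### 5.2. Algorithms for the constrained AP-SRMU

Expansions need not combine well under a size limit, because the union of two feasible assortments can be too large. We therefore work directly with the matching problem that defines $\pi$.

#### 5.2.1. Exact branching algorithm

Consider (3) with $\Omega=\{S:|S|\le\bar c\}$. We branch on whether to offer a product that appears in the current worst-case list. The following lemma lets us keep a rejected product in that list, so that few rejections can occur. By a *matching on $A$* we mean a matching between $A$ and $[\bar u]$.

**Lemma 5.** *Let $M$ be a maximum-weight matching on $A$ that covers product $i$. In polynomial time, one can find a maximum-weight matching $M'$ on $A\setminus\{i\}$ that covers all other products covered by $M$.*

*Proof.* Among the maximum-weight matchings on $A\setminus\{i\}$, choose $M'$ to minimize $|M\triangle M'|$. This is a matching problem with lexicographically ordered weights.

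Suppose that a component $Q$ of $M\triangle M'$ avoids $i$. Then $M\triangle Q$ is a matching on $A$, and $M'\triangle Q$ is a matching on $A\setminus\{i\}$. Their total weight equals that of $M$ and $M'$, so both are optimal. This contradicts the choice of $M'$.

Therefore $M\triangle M'$ is a single path that starts at $i$ with an edge of $M$. Every later product on the path is entered by an edge of $M'$. Products off the path have the same incident edges in both matchings. $\square$

In Algorithm 2, $F$ holds the accepted products and $X$ the rejected ones. The matching $M$ has maximum weight on $N\setminus F$ and covers $X$. We start from $F=X=\emptyset$ and return the recorded assortment with the largest value of $\pi R$.

**Algorithm 2: Branch$(F,X,M)$**

1. If $|F|=\bar c$ or $M$ covers no product outside $X$, record a maximizer $S_F$ of $R(S)$ subject to $F\subseteq S$ and $|S|\le\bar c$, and return.
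2. Choose a product $i\notin X$ that is covered by $M$.
3. Call Branch$(F,X\cup\{i\},M)$.
4. Compute $M'$ by Lemma 5 and call Branch$(F\cup\{i\},X,M')$.

**Theorem 2.** *Algorithm 2 solves the cardinality-constrained AP-SRMU exactly, using at most $\binom{\bar c+\bar u}{\bar u}$ constrained MNL problems. Its running time is $\binom{\bar c+\bar u}{\bar u}L^{O(1)}$, which is polynomial when either $\bar u$ or $\bar c$ is fixed.*

*Proof.* Lemma 5 shows that both recursive calls preserve the stated properties of $M$. Let $S^*$ be optimal, and follow the branches that keep $F\subseteq S^*$ and $X\cap S^*=\emptyset$.

At the resulting leaf we have $\pi(F)=\pi(S^*)$. Indeed, if $|F|=\bar c$, then $F=S^*$. Otherwise $M$ covers only products of $X\subseteq N\setminus S^*\subseteq N\setminus F$, so $W(N\setminus S^*)=W(N\setminus F)$. It follows that $\pi(S_F)\ge\pi(S^*)$. Also $R(S_F)\ge R(S^*)$, because $S^*$ is feasible in Line 1. Hence $S_F$ is optimal.

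Each branch lowers one of $s=\bar c-|F|$ and $t=\bar u-|X|$ by one. A node is a leaf if $s=0$, and also if $t=0$, because $M$ has at most $\bar u$ edges. By induction and Pascal's identity, a node has at most $\binom{s+t}{t}$ leaves below it.

A linear function can be maximized over the feasible sets of Line 1 by sorting. The parametric method of Megiddo (1979) therefore maximizes the ratio $a/v$ over these sets in polynomial time. $\square$

#### 5.2.2. Approximation scheme for arbitrary $\bar u$

We now consider the multi-category problem (4) with unrestricted MNL weights and a space constraint $\sum_{i\in S}\gamma_i\le\mu$, where $\gamma_i,\mu\ge0$. A cardinality constraint is the case $\gamma_i=1$.

Fix a category and omit its index. For a vector $\alpha\in\mathbb R_+^{\bar u}$ of position prices, define

$$
\beta_i(\alpha)=\max\Big\{0,\ \max_k(\ell_{ik}-\alpha_k)\Big\},\qquad D_\alpha(A)=\sum_k\alpha_k+\sum_{i\in A}\beta_i(\alpha).
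$$

Linear programming duality for bipartite matching, which Mehrani and Sefair (2020) use for their single-level reformulation, gives

$$
W(A)=\min_{\alpha\ge0}D_\alpha(A). \tag{9}
$$

For fixed $\alpha$, the function $D_\alpha$ is modular. Because leaving probabilities grow along the list, it suffices to consider monotone price vectors. These can be discretized with the geometric blocks that Birgé (1987) introduced for monotone densities.

**Lemma 6.** *Let $\bar u\ge1$, and let $1/\delta\ge5$ be an integer. In time $(\bar u/\delta)^{O(1/\delta)}L^{O(1)}$, one can list a set $\mathcal A$ of nonnegative rational price vectors such that, for every $A\subseteq N$,*

$$
\min_{\alpha\in\mathcal A}D_\alpha(A)\le(1+5\delta)W(A)+\delta.
$$

*Proof.* Fix $A$, and let $\alpha^0$ attain (9). Define

$$
\alpha_k=\max\Big\{0,\ \max_{i\in A}\big(\ell_{ik}-\beta_i(\alpha^0)\big)\Big\}.
$$

Then $\alpha\le\alpha^0$, and $\beta_i(\alpha)\le\beta_i(\alpha^0)$ for $i\in A$. Hence $\alpha$ also attains (9), and $\sum_k\alpha_k\le W(A)$. Since $\ell_{ik}$ is nondecreasing in $k$, so is $\alpha_k$. Write its entries in reverse order as $b_1\ge\dots\ge b_{\bar u}$, and put $b_{\bar u+1}=0$.

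Split $[\bar u]$ into consecutive blocks, where a block that starts at $s$ has length $\lceil\delta s\rceil$ and the last block is truncated. There are $O(\delta^{-1}\log(2\bar u))$ blocks. Raise every entry to the first entry of its block. For a block $\{s,\dots,t\}$ we have $t-s\le\delta s$, so the increase within the block is at most

$$
\delta s\,(b_s-b_t)\le\delta\sum_{j=s}^{t-1}j\,(b_j-b_{j+1}).
$$

The total increase is therefore at most $\delta\sum_{j=1}^{\bar u}j(b_j-b_{j+1})=\delta\sum_jb_j$.

Let $\Theta$ be the smallest number in $\{1,2,4,\dots\}$ with $\Theta\ge W(A)$, so that $b_1\le\Theta\le1+2W(A)$. Round each entry up to the grid

$$
\frac{\delta\Theta}{\bar u}(1+\delta)^j,\qquad j=0,1,\dots,\lceil\log_{1+\delta}(\bar u/\delta)\rceil.
$$

Restoring the original order gives a vector $\alpha'\ge\alpha$ with $\sum_k\alpha'_k\le(1+\delta)^2\sum_k\alpha_k+\delta\Theta$. Since $\beta_i(\alpha')\le\beta_i(\alpha)$,

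$$
D_{\alpha'}(A)\le W(A)+3\delta W(A)+\delta\big(1+2W(A)\big).
$$

Let $\mathcal A$ consist of all monotone, blockwise constant grid vectors, for all powers of two $\Theta$ up to a bound on $1+2W(N)$ that is polynomial in $L$. There are at most $2^{x+y}$ nonincreasing sequences on $x$ blocks with $y$ grid values. Here $x+y=O(\delta^{-1}\log(\bar u/\delta))$, which gives the stated bound. $\square$

Once the prices are fixed, each category is described by three modular functions. We handle them with a knapsack-type dynamic program, in the spirit of Désir et al. (2022).

**Theorem 3.** *Consider problem (4) under a space constraint. Let $S^*$ be optimal, let $u=\max\{1,\max_c\bar u_c\}$, and let $\varepsilon\in(0,1]$. In time $(2u/\varepsilon)^{O(|C|/\varepsilon)}L^{O(|C|)}$, one can find a feasible assortment with value at least*

$$
e^{-\varepsilon}\sum_{c\in C}\omega_c\,\pi_c(S^*)^{1+\varepsilon}R_c(S^*)\ \ge\ z^*-\varepsilon\max_ir_i. \tag{10}
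$$

*If $\pi_c(S^*)\ge\pi_0$ for all $c$, the value is at least $(\pi_0/e)^\varepsilon z^*$. Thus, for fixed $|C|$ and fixed $\pi_0>0$, the algorithm is a polynomial-time approximation scheme.*

*Proof.* After decreasing $\varepsilon$ by a factor of at most two, we may assume that $1/\varepsilon$ is an integer. Put $\delta=\varepsilon/5$ and $\sigma=1+\delta/n$. Enumerate all choices of one vector $\alpha^c$ per category from the sets of Lemma 6, using the empty vector when $\bar u_c=0$. For each choice, use rational approximations of the logarithms to compute integer multiples $\tilde\beta_{ic}$ of $\delta/n$ with

$$
\beta_{ic}(\alpha^c)\le\tilde\beta_{ic}\le\beta_{ic}(\alpha^c)+2\delta/n.
$$

At stage $j$, the *signature* of a set $S\subseteq[j]$ consists of the following numbers for every category:

$$
b_c^j(S)=\sum_{i\in[j]\setminus S}\tilde\beta_{ic},\qquad\lfloor\log_\sigma a_c(S)\rfloor,\qquad\lfloor\log_\sigma v_c(S)\rfloor.
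$$

The second number is $-\infty$ if $a_c(S)=0$. Each number takes $(L/\varepsilon)^{O(1)}$ values, because the weights $\ell_{ik}$ and the logarithms of the positive input numbers are polynomially bounded in $L$.

Start with the empty set. At stage $j$, extend each retained set by including or excluding product $j$, and discard the sets that violate the space constraint. For each signature, retain one set of least space. Finally, return the best set retained at stage $n$, over all choices of prices. This takes the stated time.

Consider the prices that Lemma 6 provides for $A=N\setminus S^*$, and write $S_j^*=S^*\cap[j]$. We claim that stage $j$ retains a set $S_j$ that uses no more space than $S_j^*$ and satisfies, for every $c$,

$$
b_c^j(S_j)=b_c^j(S_j^*),\qquad a_c(S_j)\ge\sigma^{-j}a_c(S_j^*),\qquad v_c(S_j)\le\sigma^jv_c(S_j^*).
$$

This holds for $j=0$. Extending $S_{j-1}$ by the decision that $S^*$ makes for product $j$ gives a feasible set and preserves the previous bounds. Replacing it by the retained set with the same signature does not increase the space, preserves $b_c^j$, and changes $a_c$ and $v_c$ by a factor of at most $\sigma$. The claim follows by induction.

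For $S=S_n$, we obtain $R_c(S)\ge\sigma^{-2n}R_c(S^*)\ge e^{-2\delta}R_c(S^*)$. By (9) and Lemma 6,

$$
W_c(\bar S)\le\sum_k\alpha_k^c+b_c^n(S)=\sum_k\alpha_k^c+b_c^n(S^*)\le(1+5\delta)W_c(N\setminus S^*)+3\delta.
$$

Hence $\pi_c(S)R_c(S)\ge e^{-\varepsilon}\pi_c(S^*)^{1+\varepsilon}R_c(S^*)$. Summing over the categories gives the left side of (10), and with it the multiplicative bound. The inequality in (10) follows from $R_c(S^*)\le\max_ir_i$ and

$$
e^{-\varepsilon}x^{1+\varepsilon}\ge x-\varepsilon x(1-\ln x)\ge x-\varepsilon\qquad\text{for }0<x\le1.\qquad\square
$$

#### 5.2.3. Limits of approximation

We reduce from the problem of deciding whether a graph with $m$ vertices has a clique of size $h$. This problem is NP-hard. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $\varphi(h)m^{o(h)}$ for any computable function $\varphi$ (Chen et al. 2006).

Our reduction encodes a clique by the corner of a box that must contain many given points. Giannopoulos et al. (2012) use box encodings of cliques for discrepancy problems. Here we choose the multiplicities of the points so that the number in a box is a perfect square plus an edge count.

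**Theorem 4.** *Consider the cardinality-constrained AP-SRMU with one category, $r_i=\nu_i=1$ for all $i$, and $\eta_{ik}$ nondecreasing in $k$.*

*(a) Fix an integer $d\ge1$. Unless P = NP, no polynomial-time algorithm always finds a feasible assortment with value at least $2^{-n^d}z^*$. Under ETH, no algorithm does so in time $\varphi(\bar u)L^{o(\bar u)}$ for any computable $\varphi$.*

*(b) Unless P = NP, there is no FPTAS, even when $\pi(S)\ge1/2$ for every $S$.*

*Proof.* Take a simple graph on $[m]$ and an integer $h$ with $2\le h\le m$. Put $\bar u=h+1$, $B=hm$, and $T=B^2+\binom h2$. For $s,t\in\{0,\dots,B\}$, let $E(s,t)=1$ if $s$ and $t$ are adjacent vertices, and let $E(s,t)=0$ otherwise. For $s,t\in[B]$, define

$$
\Delta(s,t)=E(s,t)-E(s-1,t)-E(s,t-1)+E(s-1,t-1)\ \ge\ -2.
$$

*Construction.* Let $e_k$ denote the $k$th unit vector. Form a multiset of points in $\{0,\dots,B\}^{\bar u}$ consisting of

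- $2s-1$ copies of $se_k$, for $k\in[\bar u]$ and $s\in[B]$;
- $2+\Delta(s,t)$ copies of $se_k+te_l$, for $k<l\le h$ and $s,t\in[B]$;
- $2$ copies of $se_k+te_{\bar u}$, for $k\le h$ and $s,t\in[B]$.

For $y\in\{0,\dots,B\}^{\bar u}$, let $H(y)$ be the number of points $x\le y$, counted with multiplicity. The sums of $\Delta$ telescope, so

$$
H(y)=\Big(\sum_{k=1}^{\bar u}y_k\Big)^2+\sum_{k<l\le h}E(y_k,y_l). \tag{11}
$$

In particular, the multiset has $\bar u^2B^2$ elements. Create $\bar u+1$ products for each element, and let $x_i$ be the point of product $i$. Thus $n=(\bar u+1)\bar u^2B^2=O(m^7)$. Set $\bar c=n-(\bar u+1)T$, which is positive.

For a rational number $\kappa\in(0,1)$ to be chosen later, let

$$
q_{ik}=\kappa^{kB+x_{ik}}.
$$

These probabilities are nonincreasing in $k$, so $p_i^0=1-q_{i1}$ and $\eta_{ik}=(1-q_{ik})/p_i^0$ are valid parameters. Every feasible assortment leaves out more than $\bar u$ products. With $K=B\bar u(\bar u+1)/2$, it therefore satisfies

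$$
\pi(S)=\kappa^{K+Y(S)},\qquad Y(S)=\max\Big\{\sum_kx_{\tau_kk}:\ \tau_1,\dots,\tau_{\bar u}\in\bar S\text{ distinct}\Big\}.
$$

Also, $R(S)=|S|/(1+|S|)$. Put $z_0=\kappa^{K+B}\,\bar c/(1+\bar c)$.

*The graph has a clique.* Let $y_1,\dots,y_h$ be its vertices, and set $y_{\bar u}=B-\sum_{k\le h}y_k\ge0$. By (11), $H(y)=T$. Leave out exactly the products with $x_i\le y$. The resulting assortment has $\bar c$ products, and $Y(S)\le\sum_ky_k=B$. Hence $z^*\ge z_0$.

*The graph has no clique.* Let $S$ be feasible. For $k=1,\dots,\bar u$, choose $\tau_k$ to maximize $x_{ik}$ among the products of $\bar S$ not yet chosen, and set $y_k=x_{\tau_kk}$. Then $\sum_ky_k\le Y(S)$. Every product of $\bar S$ that is never chosen satisfies $x_i\le y$, so

$$
(\bar u+1)H(y)\ge|\bar S|-\bar u\ge(\bar u+1)T-\bar u.
$$

By integrality, $H(y)\ge T$. If $\sum_ky_k\le B$, then (11) forces $E(y_k,y_l)=1$ for all $k<l\le h$, which gives a clique of size $h$. Therefore $Y(S)\ge B+1$, and $z^*\le\kappa z_0$.

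*Conclusion.* Any algorithm that returns a value greater than $\kappa z^*$ decides the clique problem, by comparison of that value with $\kappa z_0$. For (a), take $\kappa=2^{-n^d-1}$. The instance has size $m^{O(d)}$ and $\bar u=h+1$, which proves both claims. For (b), take

$$
\kappa=1-\frac1{2(K+\bar uB)}.
$$

Bernoulli's inequality gives $\pi(S)\ge\kappa^{K+\bar uB}\ge1/2$ for every $S$. An FPTAS run with accuracy $(1-\kappa)/2$ would decide the clique problem in polynomial time. $\square$

**Remark 2.** Add $n-\bar c-\bar u$ positions at the front of the list, each with staying probability $\kappa$ for every product. This multiplies all feasible values by the same constant and makes the list length equal to $n-\bar c$. The problem is thus NP-hard even when the only constraint is that a full list of unavailable products must exist. Unless P = NP, Theorem 1 cannot be extended to enforce that requirement as a constraint.

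## 6. Assortment analysis

Mehrani and Sefair (2020) observe numerically, under a cardinality constraint, that the optimal assortment can change substantially with $\bar u$. When there is no size limit, the direction of the change is determined. Fix one category and the probabilities $q_{ik}$. Write $\pi_u$ and $z_u$ for the staying probability and the optimal value with list length $u$.

**Proposition 2.** *Let $\Omega$ have the form (5), and let $u\le u'$. If $S$ is optimal for list length $u$ and $T$ is optimal for list length $u'$, then $S\cup T$ is optimal for list length $u'$. Consequently, each list length has a unique inclusion-wise largest optimal assortment, and these assortments are nested and nondecreasing in the list length.*

*Proof.* The claim is immediate if $a(U)=0$, so suppose that $a(U)>0$. Lemma 1 with $A=\bar S$, $B=\bar T$, $K=[u]$, and $K'=[u']$ gives

$$
\pi_{u'}(S\cup T)\,\pi_u(S\cap T)\ge\pi_u(S)\,\pi_{u'}(T).
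$$

Staying probabilities are positive and nondecreasing, so each of $S$ and $T$ is an expansion of itself. With $g_0=g(S\cap T)$, inequality (7) and $(g(S)-g_0)(g(T)-g_0)\ge0$ give $1/R(S\cup T)\le g(S)g(T)/g_0$. Equivalently,

$$
R(S\cup T)\,\hat R(S\cap T)\ge R(S)R(T).
$$

Multiplying the two displayed inequalities yields

$$
\big[\pi_{u'}(S\cup T)R(S\cup T)\big]\,\big[\pi_u(S\cap T)\hat R(S\cap T)\big]\ge z_uz_{u'}.
$$

The second factor is positive and, by Proposition 1, at most $z_u$. The first factor is therefore at least $z_{u'}$, so $S\cup T$ is optimal for $u'$.

Taking $u=u'$ shows that the optimal assortments are closed under union, so a largest one exists. Applying the result to the largest optimal assortments for $u$ and $u'$ proves the nesting. $\square$

## 7. Conclusions

The length of the preference list is not a source of hardness in the unconstrained AP-SRMU. The problem can be solved exactly in strongly polynomial time for every list length, because the staying probability is supermodular and the reciprocal of the expanded MNL revenue is submodular. Hardness arises when long lists meet a size limit. In that case an exponent linear in $\bar u$ is sufficient for exact solution and, under ETH, necessary, while any fixed additive accuracy is attainable in polynomial time.

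For a retailer without a size limit, these results have two practical consequences. Customer categories that differ only in their reaction to missing products can be modeled separately without losing tractability. In addition, planning for longer lists never requires dropping a product from an optimal assortment.

Our results are theoretical, and Algorithm 1 uses general-purpose submodular minimization. A faster method tailored to the matching structure, and a computational comparison with the cutting-plane approach, are natural next steps.
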